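# VANISHING TOLERANCES IN APPROXIMATE ALTERNATING LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed prox center, alternating linearization is Dykstra's algorithm for the proximal point of a sum of $m$ closed convex functions. We study it when the subproblems of sweep $k$ are solved to within $\varepsilon_k$ in objective value, assuming only that the domains have a common point. In $\mathbb R^n$ the iterates converge whenever $\varepsilon_k\to0$, and the limiting squared error is at most a constant times $\limsup\varepsilon_k$. The best constant is of order $n$ for $m=2$, but grows at least exponentially in $n$ for $m\ge3$. In Hilbert space it suffices that $\varepsilon_k=o(1/\log k)$ for $m=2$ and $\varepsilon_k=o(k^{-(1-2/m)})$ for $m\ge3$. The first condition is necessary among nonincreasing tolerances, and the exponent in the second cannot be lowered.

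*AMS Mathematics Subject Classification:* 90C25, 65K05, 49M27.

*Key words and phrases:* alternating linearization, Dykstra's algorithm, proximal point, nonsummable errors.

## 1. Introduction

Decomposition methods replace one difficult problem by a long sequence of easier subproblems. These are often solved iteratively, so the accuracy demanded of them governs the cost of the method.

Let $X$ be a real Hilbert space, $m\ge2$, $\mu>0$ and $\bar x\in X$. We consider the computation of
$$p=\arg\min_x\ f_1(x)+\dots+f_m(x)+w(x),\qquad w(x)=\tfrac12\mu\|x-\bar x\|^2, \tag{1}$$
where the $f_i:X\to(-\infty,+\infty]$ are closed and convex and their domains have a common point. These assumptions hold throughout.

The inner loop of the alternating linearization method of Kiwiel, Rosa and Ruszczyński [9] solves (1) by keeping one function at a time and linearizing the other. In its $m$-function form it is Dykstra's algorithm. With exact subproblems it needs no constraint qualification; see [6] for sets, [2] for two functions, and [11] for several functions in finite dimension.

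Known results with errors assume more. The related parallel method of [7] admits errors with summable norms under a qualification condition. For two-block alternating minimization, vanishing errors suffice under quadratic growth, see [8]; there the errors are measured in what for (1) is the dual objective.

Li, Pang and Xia [10] proposed to use $\varepsilon_k$-optimal solutions of the primal subproblems, for $m=2$, $X=\mathbb R^n$ and finite $f_2$. Their Algorithm I reduces $\varepsilon_k$ geometrically, but their Theorem 1 is phrased under the condition $\varepsilon_k\to0$. Its proof uses the convergence of model values that can fall by a multiple of $\varepsilon_k$ at each step, and thus relies on summability. This suggests a question: *is $\varepsilon_k\to0$ really enough, and if so, by how much does the loop amplify its errors?*

We answer it for every $m$, without assuming finite functions, a growth condition, or the existence of multipliers. Let $E_k$ be $\mu$ times the largest squared distance to $p$ in sweep $k$.

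* In $\mathbb R^n$, $\limsup E_k\le\Gamma(m,n)\limsup\varepsilon_k$, with a finite constant independent of the functions (Theorem 1).
* The best constant is of order $n$ for $m=2$. For each $m\ge3$ it grows at least exponentially in $n$ (Theorems 2 and 4).
* In infinite dimension, $\varepsilon_k\to0$ is not enough. The critical decay is $1/\log k$ for $m=2$, and the critical exponent is $1-2/m$ for $m\ge3$ (Theorems 3 and 4).

Our upper bounds for two functions are counterparts of last-iterate results for the subgradient method: the logarithmic bound of Shamir and Zhang [12], and the sharp dimension dependence found by Beretta, Cesari, Colomboni and Paudice [4]. We borrow from that line of work the comparison of the last iterate with selected earlier ones. For $m\ge3$ the inner product in those arguments is replaced by a nonsymmetric form, and squared distances no longer telescope. The main new tool, Lemma 3, is an inequality for arbitrary polygonal paths that overcomes this.

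Section 2 states the algorithm and its basic estimates. Sections 3 and 4 prove convergence in $\mathbb R^n$ and in Hilbert space, and Section 5 gives the lower bounds. The outer loop of [9, 10], which moves the prox center, is not considered.

## 2. Approximate Alternating Linearization with Arbitrary Tolerances

An $\varepsilon$-minimizer of a function is a point at which its value exceeds its infimum by at most $\varepsilon$.

**Algorithm I.**

**Step 0:** *Initialization.* Choose any $g_1^0,\dots,g_m^0\in X$ and tolerances $\varepsilon_k\ge0$. Set $k=1$.

**Step 1:** *Sweep.* For $i=1,\dots,m$, put $s_i^k=\sum_{j<i}g_j^k+\sum_{j>i}g_j^{k-1}$, find an $\varepsilon_k$-minimizer $z_i^k$ of $f_i+\langle s_i^k,\cdot\rangle+w$, and set $g_i^k=-s_i^k-\mu(z_i^k-\bar x)$.

**Step 2:** *Loop.* Increase $k$ by one and return to Step 1.

For $m=2$ this is Algorithm I of [10] with the tolerances left free. We put $E_k=\mu\max_i\|z_i^k-p\|^2$.

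The substitution $x\mapsto\sqrt\mu(x-\bar x)$ preserves $E_k$ and $\varepsilon_k$, so from now on $\mu=1$ and $\bar x=0$. Put $z_0^k=-\sum_jg_j^{k-1}$, which equals $z_m^{k-1}$ for $k\ge2$. The update of $g_i^k$ is then equivalent to
$$g_i^k-g_i^{k-1}=z_{i-1}^k-z_i^k. \tag{2}$$

**Notations**

| Symbol | Meaning |
|---|---|
| $P^*$ | the optimal value of (1) |
| $\tilde f_i^k$ | the linear model $f_i(z_i^k)+\langle g_i^k,\cdot-z_i^k\rangle$ |
| $\xi_k$ | the minimum of $\sum_i\tilde f_i^k+w$, attained at $z_m^k$ |
| $S_k$ | $\sum_{i=1}^m\Vert z_i^k-z_{i-1}^k\Vert^2$ |
| $\Delta_k$ | $P^*-\xi_k+S_k/4$ |
| $\eta_k$ | $4m^3\varepsilon_k$ |
| $y^k$ | $(g_2^k,\dots,g_m^k)$, a point of $Y=X^{m-1}$ |
| $v^k$ | $y^k-y^{k-1}$ |
| $B(v,y)$ | $\sum_{2\le j\le i\le m}\langle v_j,y_i\rangle$ |

Since $B(y,y)=\frac12\sum_i\|y_i\|^2+\frac12\|\sum_iy_i\|^2$, the formula $|y|=B(y,y)^{1/2}$ defines an equivalent Hilbert norm on $Y$. We have $|v^k|^2\le mS_k$, and $|B(v,y)|\le M|v||y|$ with $M\ge1$ depending only on $m$. For $m=2$, $B$ is the inner product of $X$.

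**Lemma 1.** *For all $u\in X$ and $\theta\in(0,1]$,*
$$f_i(u)\ge\tilde f_i^k(u)-\tfrac\theta2\|u-z_i^k\|^2-\varepsilon_k/\theta .$$

*Proof.* The requirement on $z_i^k$ in Step 1 says exactly that
$$f_i(x)-\tilde f_i^k(x)+\tfrac12\|x-z_i^k\|^2\ge-\varepsilon_k\quad\text{for all }x. \tag{3}$$
Take $x=z_i^k+\theta(u-z_i^k)$, use convexity, and divide by $\theta$. □

**Remarks**

(i) By (3), the inclusion $g_i^k\in\partial_{\varepsilon_k}f_i(z_i^k)$ implies that $z_i^k$ is an $\varepsilon_k$-minimizer. The converse, which is used in [10], fails already for $f_i=0$. Our convergence theorems cover both notions of accuracy.

(ii) If $f_i$ is the indicator of a set $K$, Step 1 asks for $z\in K$ with $\|z-x\|^2\le\operatorname{dist}(x,K)^2+2\varepsilon_k$, where $x$ is the point being projected. This is more restrictive than an arbitrary perturbation of the projection by $\sqrt{2\varepsilon_k}$.

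We say that $y\in Y$ has *level* $\delta$ if
$$B(v^k,y^k-y)\le\delta-\Delta_k+mS_k\qquad\text{for all }k\ge1. \tag{4}$$
Any larger number is then also a level of $y$. A convex combination of points has as a level the same combination of their levels.

**Lemma 2.** *For all $k,l\ge1$:*

(a) $\Delta_{k+1}+\frac18(S_k+S_{k+1})\le\Delta_k+\eta_k$;

(b) $0\le E_l\le32m(\Delta_l+\eta_l)$;

(c) *$y^l$ has level $\Delta_l+\eta_l$;*

(d) *for every $\delta>0$, some point of $Y$ has level $\delta$.*

*Proof.* We use Lemma 1 with $\theta=1/(4m^2)$.

(a) For $0\le i\le m$, the function $Q_i=\sum_{j\le i}\tilde f_j^{k+1}+\sum_{j>i}\tilde f_j^k+w$ is minimized at $z_i^{k+1}$. Hence
$$\min Q_i-\min Q_{i-1}=\tfrac12\|z_i^{k+1}-z_{i-1}^{k+1}\|^2+f_i(z_i^{k+1})-\tilde f_i^k(z_i^{k+1}).$$
Since $\|z_i^{k+1}-z_i^k\|^2\le m(S_k+S_{k+1})$, Lemma 1 and summation over $i$ give
$$\xi_{k+1}-\xi_k\ge\tfrac12S_{k+1}-\tfrac18(S_k+S_{k+1})-\eta_k .$$
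This is (a).

(b) For $u\in X^m$ and $y\in Y$, let
$$\mathcal L(u,y)=\sum_if_i(u_i)+w(u_1)+\sum_{i\ge2}\langle y_i,u_1-u_i\rangle .$$
By Lemma 1,
$$\mathcal L(u,y^l)\ge\xi_l+\tfrac12\|u_1-z_m^l\|^2-\frac1{8m^2}\sum_i\|u_i-z_i^l\|^2-\eta_l.$$
Write $u_i-z_i^l=(u_i-u_1)+(u_1-z_m^l)+(z_m^l-z_i^l)$ and use $\sum_i\|z_m^l-z_i^l\|^2\le m^2S_l/2$. This gives
$$\mathcal L(u,y^l)\ge P^*-\Delta_l-\eta_l+\tfrac14\|u_1-z_m^l\|^2+\tfrac1{16}S_l-\frac3{8m^2}\sum_i\|u_i-u_1\|^2. \tag{5}$$
For $u=(p,\dots,p)$ the left side is $P^*$. Now (b) follows from $E_l\le2\|z_m^l-p\|^2+2mS_l$.

(c) Let $z^k=(z_1^k,\dots,z_m^k)$. By (2), $z_1^k-z_i^k=\sum_{j=2}^iv_j^k$. Also $\mathcal L(z^k,y^k)=\xi_k+\frac12\|z_1^k-z_m^k\|^2$. Therefore
$$B(v^k,y^k-y)=\mathcal L(z^k,y^k)-\mathcal L(z^k,y)\le P^*-\Delta_k+\tfrac m2S_k-\mathcal L(z^k,y). \tag{6}$$
By (5), $\mathcal L(z^k,y^l)\ge P^*-\Delta_l-\eta_l-\frac3{16}S_k$, which proves (c).

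(d) The function $V(r)=\inf_x\{f_1(x)+w(x)+\sum_{i\ge2}f_i(x-r_i)\}$ is convex, and $V(0)=P^*$. Each $f_i$ has a continuous affine minorant. Hence $V>-\infty$, and for bounded $r$ the sublevel sets of the expression in braces are uniformly bounded. Weak compactness and weak lower semicontinuity show that $V$ is lower semicontinuous. By the Fenchel–Moreau theorem [3],
$$P^*=V^{**}(0)=\sup_y\inf_u\mathcal L(u,y).$$
Apply (6) to a point $y$ with $\inf_u\mathcal L(u,y)\ge P^*-\delta$. □

We shall often use (a) in the summed form
$$\sum_{k=s+1}^tS_k\le8\Big(\Delta_s-\Delta_t+\sum_{k=s}^{t-1}\eta_k\Big). \tag{7}$$

## 3. Convergence Analysis in Finite Dimension

In this section $X=\mathbb R^n$. For a polygonal path $y(\cdot)$ in $Y$, define
$$D(y)=\int\max_sB\big(y'(t),y(t)-y(s)\big)\,dt,\qquad W(y)=\int\max_{r,s}B\big(y'(t),y(r)-y(s)\big)\,dt .$$
Both integrands are nonnegative. Both quantities are invariant under translation and increasing reparametrization, and are homogeneous of degree two.

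For the path through the points $y^k$, (4) bounds $D$. The next lemma converts this one-sided information into a two-sided bound.

**Lemma 3.** *There is $C=C(m,n)$ such that $W(y)\le CD(y)$ for every polygonal path in $Y$.*

*Proof.* **Short paths.** We first show that for each $\kappa\in(0,1)$ there is $c_\kappa>0$ such that
$$D(y)\ge c_\kappa\lambda^2\quad\text{if $y$ has length at most $\lambda$ and its endpoints are $\kappa\lambda$ apart.} \tag{8}$$
Otherwise there are 1-Lipschitz paths $y_j$ on $[0,1]$ with $y_j(0)=0$, $|y_j(1)|=\kappa$ and $D(y_j)\to0$. Along a subsequence, $y_j\to y$ uniformly and $y_j'\to y'$ weakly in $L^2$.

For every $s$ and every interval $I$, we obtain $\int_IB(y'(t),y(t)-y(s))\,dt\le0$. So for almost every $t$, $B(y'(t),y(t)-y(s))\le0$ for all rational $s$. Dividing by $t-s$ and letting $s\uparrow t$ gives $y'(t)=0$. This contradicts $|y(1)|=\kappa$.

**Removing one dimension.** We use induction on the dimension $d$ of the convex hull $K$ of the path. The case $d=0$ is trivial. Let $d\ge1$, let $C_{d-1}$ be a constant valid in lower dimensions, and write $D=D(y)$, $W=W(y)$.

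Translate so that $0\in K$, and let $Y_0$ be the span of $K$. Let $\lambda>0$ be the minimal width of $K$ in $Y_0$, and let $\ell$ be the length of the path. For $v\in Y_0$, the functional $B(v,\cdot)$ has norm at least $|v|$ on $Y_0$. Hence
$$W\ge\lambda\ell\ge\lambda^2. \tag{9}$$

Let $Y_1\subset Y_0$ be the hyperplane through $0$ orthogonal to a direction of minimal width. Since $B$ is positive definite, there is a linear map $\Pi:Y_0\to Y_1$ with $B(v-\Pi v,e)=0$ for all $e\in Y_1$. From $|v-\Pi v|^2=B(v-\Pi v,v-e)$ we get $|v-\Pi v|\le M\operatorname{dist}(v,Y_1)$. Thus, for $x,u\in K$,
$$|B(\Pi v,\Pi x-\Pi u)-B(v,x-u)|=|B(v,\Pi(x-u)-(x-u))|\le M^2\lambda|v|. \tag{10}$$

Cut the path into consecutive pieces $I_1,\dots,I_q$, ending each piece when it first reaches distance $\kappa\lambda$ from its starting point. The last piece may be incomplete. Let $v_j$ and $\ell_j$ be the displacement and the length of piece $j$, and let $\bar y$ be the polygon through the endpoints of the pieces.

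If $x$ lies on the $j$th segment of $\bar y$ and $u\in K$, then (10) gives
$$\Big|\int_{I_j}B(y',y-u)\,dt-B(\Pi v_j,\Pi x-\Pi u)\Big|\le2M\kappa\lambda\ell_j+M^2\kappa\lambda^2. \tag{11}$$
At most $\ell/\lambda$ pieces are longer than $\lambda$. By (8), there are at most $D/(c_\kappa\lambda^2)$ other complete pieces. So $q\lambda^2\le2W+D/c_\kappa$ by (9), and the sum $R$ of the right sides of (11) satisfies
$$R\le4M^2\kappa W+M^2D/c_\kappa .$$
By (11), $D(\Pi\bar y)\le D+R$. The induction hypothesis gives $W(\Pi\bar y)\le C_{d-1}(D+R)$.

**Returning to the original path.** Let $o$ be the centroid of $K$. The Minkowski–Radon inequality [5] states that every linear functional $\psi$ satisfies
$$\max_K\psi-\min_K\psi\le(d+1)\big(\psi(o)-\min_K\psi\big).$$
Therefore
$$W\le(d+1)\Big(D-\int B(y',y-o)\,dt\Big).$$
Some point $\bar o$ of the convex hull of $\bar y$ lies within $\kappa\lambda$ of $o$. Using (9), and (11) with $u=\bar o$, we find
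$$\Big|\int B(y',y-o)\,dt\Big|\le M\kappa W+R+W(\Pi\bar y).$$
Altogether,
$$W\le(d+1)\big[M\kappa W+(1+C_{d-1})\big(D+4M^2\kappa W+M^2D/c_\kappa\big)\big].$$
Choose $\kappa$, depending only on $d$, $M$ and $C_{d-1}$, so that the coefficient of $W$ on the right is at most $\frac12$. This completes the induction. □

**Lemma 4.** *There is $C_1=C_1(m,n)$ with the following property. Let $s<t$, and suppose that $\eta_k\le\omega$ and $|\Delta_k-\Delta_l|\le\omega$ for all $k,l\in[s,t]$. Then $|y^t-y^s|^2\le C_1\omega(t-s)$. Moreover, for every index $r\in[s,t]$ and every $y$ of level $\delta$,*
$$\frac{B(y^t-y^s,y^r-y)}{t-s}\le\delta-\Delta_t+C_1\omega .$$

*Proof.* By (7), $\sum_{k=s+1}^tS_k\le16\omega(t-s)$. Consider the polygon through $y^s,\dots,y^t$. For $x$ on the segment $[y^{k-1},y^k]$ and $l\in[s,t]$, Lemma 2(c) gives
$$B(v^k,x-y^l)\le B(v^k,y^k-y^l)\le2\omega+mS_k.$$
So $D\le(2+16m)\omega(t-s)$, and Lemma 3 bounds $W$ by a constant times $\omega(t-s)$. The two assertions follow from
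$$|y^t-y^s|^2=\sum_{k=s+1}^tB(v^k,y^t-y^s)\le W,$$
$$B(y^t-y^s,y^r-y)\le W+\sum_{k=s+1}^tB(v^k,y^k-y),$$
and (4). □

The next lemma shows that the increases of $\Delta_k$ cannot accumulate, however long the algorithm runs.

**Lemma 5.** *There is $C_2=C_2(m,n)$ such that $\Delta_t\le\Delta_s+C_2\eta$ whenever $s<t$, $\eta>0$, and $\eta_k\le\eta$ on $[s,t]$.*

*Proof.* Shortening the interval, we may assume that $\Delta_t$ is the maximum of $\Delta_k$ on $[s,t]$. Put $A=2C_1+2$ and $\omega_j=A^j\eta$, and suppose that $\Delta_t-\Delta_s\ge\omega_J$ for some $J\ge1$. It is enough to bound $J$.

For $0\le j\le J$, let $t_j$ be the last index in $[s,t)$ with $\Delta_{t_j}\le\Delta_t-\omega_j$, and put $w_j=y^t-y^{t_j}$. By Lemma 2(a), $\Delta_k\in[\Delta_t-2\omega_j,\Delta_t]$ on $[t_j,t]$. For $i>j$, the point $y^{t_i}$ has level $\Delta_t-\omega_i+\eta$. Lemma 4 with $r=t$ gives
$$\frac{B(w_j,w_i)}{t-t_j}\le-\omega_i+\eta+2C_1\omega_j<0 .$$
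Thus all $w_j$ are nonzero, and the unit vectors $u_j=w_j/|w_j|$ satisfy
$$1<B(u_j,u_j-u_i)\le M|u_j-u_i|\qquad(i>j).$$
A volume comparison yields $J+1\le(1+2M)^{(m-1)n}$. □

**Theorem 1.** *For all $m\ge2$ and $n\ge1$ there is a finite constant $\Gamma(m,n)$ such that every run of Algorithm I on every problem (1) in $\mathbb R^n$ satisfies*
$$\limsup_{k\to\infty}E_k\le\Gamma(m,n)\limsup_{k\to\infty}\varepsilon_k .$$
*In particular, if $\varepsilon_k\to0$, then $z_i^k\to p$ for each $i$.*

*Proof.* Let $\eta>\limsup\eta_k$ be finite. By Lemmas 2(b) and 5, the sequence $\Delta_k$ is bounded and $\limsup\Delta_k\le\liminf\Delta_k+C_2\eta$. Hence, for some $s$, Lemma 4 applies on every interval $[s,t]$ with $\omega=(C_2+1)\eta$.

Take $r=s$ and a point $y$ of level $\eta$, which exists by Lemma 2(d). Since $|y^t-y^s|/(t-s)\to0$, we obtain $\limsup\Delta_t\le\eta+C_1\omega$. Apply Lemma 2(b) and let $\eta\downarrow\limsup\eta_k$. □

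The condition $\varepsilon_k\to0$ cannot be weakened. If all $f_i$ vanish, the admissible points of a subproblem form a ball of radius $\sqrt{2\varepsilon_k}$, so some run has $E_k\ge2\varepsilon_k$ for all $k$.

From now on, $\Gamma(m,n)$ denotes the least constant in Theorem 1.

**Theorem 2.** *$\Gamma(2,n)\le Cn$ for an absolute constant $C$.*

*Proof.* Let $\eta>\limsup\eta_k$, and consider only indices beyond which $\eta_k\le\eta$. Since $B$ is now the inner product, (4) and (7) give, for $y$ of level $\delta$,
$$\tfrac12|y^t-y|^2-\tfrac12|y^s-y|^2\le\sum_{k=s+1}^t(\delta-\Delta_k+16\eta)+16(\Delta_s-\Delta_t). \tag{12}$$
Letting $t\to\infty$ and using Lemma 2(b) and (d), we get $\liminf\Delta_k\le16\eta$.

Suppose that $\Delta_t>\Delta_s+35(n+1)\eta$ for some $s<t$. For $0\le j\le n+1$, let $t_j$ be the last index in $[s,t)$ with $\Delta_{t_j}\le\Delta_s+35j\eta$, and put $w_j=y^t-y^{t_j}$. For $i\le j$, apply (12) on $[t_j,t]$ with $y=y^{t_i}$:
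$$2\langle w_i,w_j\rangle-|w_j|^2\le2(t-t_j)\big(17-35(j-i)\big)\eta .$$
The case $i=j$ gives $|w_j|^2\le34(t-t_j)\eta$. It follows that $\langle w_i,w_j\rangle<0$ for $i<j$. But $\mathbb R^n$ does not contain $n+2$ vectors with pairwise negative inner products.

Hence $\limsup\Delta_k\le(35n+51)\eta$, and Lemma 2(b) completes the proof. □

## 4. Convergence Analysis in Hilbert Space

Now $X$ is arbitrary. Put $\beta=1-2/m$ and write $(1-\zeta)^{-2/m}=\sum_{j\ge0}q_j\zeta^j$. The coefficients $q_j=\prod_{i=1}^j(1-\beta/i)$ are positive and nonincreasing, $q_0=1$, and $q_j$ lies between two positive multiples of $(j+1)^{-\beta}$.

We use this kernel to compensate for the asymmetry of $B$, in the manner of the multiplier method of Zames and Falb [13].

**Lemma 6.** *If $s<t$ and $y$ has level $\delta$, then*
$$\sum_{k=s+1}^tq_{t-k}(\Delta_k+\eta_k-\delta)\le\sum_{k=s+1}^t\big(\eta_k+mS_k+Mq_{k-s-1}|v^k|\,|y^s-y|\big).$$

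*Proof.* Extend $B$ sesquilinearly to the complexification of $Y$. With $x_i=v_2+\dots+v_i$,
$$B(v,v)=\sum_{i=2}^m\|x_i\|^2-\sum_{i=3}^m\langle x_i,x_{i-1}\rangle .$$
The adjacency matrix of a path with $m-1$ vertices has largest eigenvalue $2\cos(\pi/m)$. So the modulus of the second sum is at most $\cos(\pi/m)$ times the first, and $|\arg B(v,v)|\le\pi/2-\pi/m$ for $v\ne0$. Also, $|\arg(1-\zeta)^{-2/m}|\le\pi/m$ for $|\zeta|<1$. Thus
$$\operatorname{Re}\big[(1-\zeta)^{-2/m}B(v,v)\big]\ge0 .$$
Substitute $\zeta=re^{\mathrm i\tau}$ and $v=\sum_{k=s+1}^tv^ke^{-\mathrm ik\tau}$, integrate over $\tau\in[0,2\pi]$, and let $r\uparrow1$. The result is
$$\sum_{s<l\le k\le t}q_{k-l}B(v^k,v^l)\ge0. \tag{13}$$

Summation by parts gives
$$\sum_{l=s+1}^kq_{k-l}v^l+q_{k-s-1}(y^s-y)=y^k-\bar y^k,$$
where $\bar y^k$ is the convex combination
$$\bar y^k=q_{k-s-1}y+\sum_{l=s+1}^{k-1}(q_{k-l-1}-q_{k-l})y^l.$$
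By Lemma 2(c), $\bar y^k$ has level $\delta+\sum_{l=s+1}^{k-1}(q_{k-l-1}-q_{k-l})(\Delta_l+\eta_l-\delta)$. Summing (4), we get
$$\sum_{k=s+1}^tB(v^k,y^k-\bar y^k)\le\sum_{k=s+1}^t\big[\eta_k+mS_k-q_{t-k}(\Delta_k+\eta_k-\delta)\big].$$
By (13), the left side is at least $-M|y^s-y|\sum_kq_{k-s-1}|v^k|$. □

**Lemma 7.** *Let $H(L)=\sum_{j=1}^Lj^{\beta-1}$. There is $C_3=C_3(m)$ such that $\Delta_t-\Delta_s\le C_3\eta H(t-s)$ whenever $s\le t$ and $\eta_k\le\eta$ on $[s,t]$.*

*Proof.* We use induction on $L=t-s$. There is nothing to prove if $\Delta_t\le\Delta_s$, which includes $L=0$. Otherwise (7) gives $\sum_{k=s+1}^tS_k\le8L\eta$, and Lemma 6 with $y=y^s$ gives
$$\sum_{j<L}q_j(\Delta_{t-j}-\Delta_s)\le(2+8m)L\eta .$$
Choose $c=c(m)>0$ with $\sum_{j<L}q_j\ge cL^{1-\beta}$ for all $L$. By the induction hypothesis,
$$\Delta_t-\Delta_s\le C_3\eta\,\frac{\sum_{j<L}q_jH(j)}{\sum_{j<L}q_j}+\frac{2+8m}{c}\,\eta L^\beta .$$
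Since $q_j$ is nonincreasing and $H$ is increasing, Chebyshev's sum inequality bounds the weighted mean of $H$ by
$$\frac1L\sum_{j=0}^{L-1}H(j)=H(L)-\frac1L\sum_{j=1}^Lj^\beta\le H(L)-\tfrac12L^\beta .$$
So $C_3=2(2+8m)/c$ works. □

**Theorem 3.** *Let $X$ be any real Hilbert space. Suppose that $m=2$ and $\varepsilon_k\log k\to0$, or that $m\ge3$ and $k^{1-2/m}\varepsilon_k\to0$. Then $\|z_i^k-p\|\to0$ for each $i$.*

*Proof.* We have $\sum_{k\le t}\eta_k=o(t^{1-\beta})$. By (7) and Lemma 2(b), also $\sum_{k\le t}S_k=o(t^{1-\beta})$. Since $\sum_{j<t}q_j^2\le\sum_{j<t}q_j=O(t^{1-\beta})$, the Cauchy–Schwarz inequality shows that the right side in Lemma 6 is $o(t^{1-\beta})$ for $s=1$ and any fixed $y$.

On the left side, $\Delta_k+\eta_k\ge0$ and $q_{t-k}\ge q_t$. By Lemma 2(d),
$$\limsup_{t\to\infty}\frac1t\sum_{k=2}^t(\Delta_k+\eta_k)\le C\delta$$
for every $\delta>0$, with $C=C(m)$. So these averages tend to zero, and there are indices $s_t\in[t/2,t]$ with $\Delta_{s_t}\to0$. Lemma 7 gives
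$$\Delta_t\le\Delta_{s_t}+C_3H(t)\max_{t/2\le k\le t}\eta_k .$$
The right side tends to zero, because $H(t)=O(\log t)$ for $m=2$ and $H(t)=O(t^\beta)$ for $m\ge3$. Apply Lemma 2(b). □

## 5. Sharpness of the Estimates

In all examples below, $f_i\ge0=f_i(0)$ and $g_i^0=0$. Thus $p=0$, and the exact algorithm stays at the origin.

**Lemma 8.** *Let $m=2$, $J\ge1$ and $\varepsilon>0$. There are indicators $f_1,f_2$ of subspaces of $\mathbb R^{2J}$ and a run with constant tolerance $\varepsilon$ such that $E_{2^J}\ge J\varepsilon/8$ and $\limsup E_k\ge J\varepsilon/8$.*

*Proof.* First take two lines in the plane, spanned by unit vectors $e_1,e_2$ with $\langle e_1,e_2\rangle=c\in(0,1)$. Number the subproblems $t=1,2,\dots$ and put $e_{t+2}=e_t$. Subproblem $t$ returns
$$z_t=\zeta_te_t,\qquad\zeta_t=-\langle g_{t-1},e_t\rangle+\sigma_t,\qquad g_t=-g_{t-1}-z_t,$$
with excess value $\sigma_t^2/2$. Then $\langle g_t,e_t\rangle=-\sigma_t$, and consequently
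$$\zeta_t=c\zeta_{t-1}+\sigma_t-\sigma_{t-2}, \tag{14}$$
with zero initial data.

Let $\sigma_t=\sqrt{2\varepsilon}$ during $L$ consecutive sweeps and $\sigma_t=0$ otherwise, and choose $c$ with $c^{2L}=\frac12$. After $L$ further sweeps, (14) gives
$$|\zeta_t|=(1+c)c^{2L-2}(1-c^{2L})\sqrt{2\varepsilon}\ge\tfrac14\sqrt{2\varepsilon}.$$

Now take the product of $J$ such planes, with $L=2^{J-1},\dots,2,1$. Commit the errors in one plane after another, in this order, and finish with one exact sweep. Each plane has then had exactly $L$ sweeps since its last error. So $E_{2^J}\ge J\varepsilon/8$.

The recursion (14) is linear, and its solutions decay once the errors stop. Repeating the pattern after longer and longer pauses proves the last assertion. □

For three or more functions, oscillations at many frequencies can reinforce one another. To save dimensions we keep only a bounded number of frequencies per octave, an idea familiar from Assouad's embedding of snowflake metrics [1].

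**Lemma 9.** *Let $m\ge3$ and $0<a<1-2/m$. There are $c,C>0$, depending only on $m$ and $a$, with the following property. For each positive multiple $N$ of $4$ there are finite polyhedral convex functions $f_i\ge0=f_i(0)$, on a space of dimension at most $C\log N$, and $N$ sweeps starting from $g_i^0=0$, such that*

(a) *$g_i^k\in\partial_\varepsilon f_i(z_i^k)$ for all $i,k$, where $\varepsilon=CN^{-a}$;*

(b) $E_{N/4}\ge c$;

(c) $g_2^N=\dots=g_m^N=0$.

*Proof.* All constants, including those in $O(\cdot)$, depend only on $m$ and $a$.

**Frequencies.** For $|\zeta|\le1$ we have $(1-\zeta)^a=\sum_{l\ge1}\gamma_l(1-\zeta^l)$, where $0<\gamma_l=O(l^{-1-a})$. Consequently
$$\sum_l\gamma_l\min\{2,lx\}=O(x^a)\qquad(x\ge0). \tag{15}$$
Since $\pi/m+a\pi/2<\pi/2$, there is $c_0>0$ with
$$\operatorname{Re}\Big[e^{\mathrm i\pi/m}\sum_l\gamma_l(1-e^{-\mathrm il\tau})\Big]\ge2c_0|\tau|^a\qquad(|\tau|\le\pi). \tag{16}$$

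Let $l^\flat$ be obtained from $l$ by keeping its $R$ leading binary digits and replacing the others by zeros. Then $0\le l-l^\flat\le2^{1-R}l$. By (15), we can fix $R$ so that replacing $e^{-\mathrm il\tau}$ by $e^{-\mathrm il^\flat\tau}$ changes the left side of (16) by at most $c_0|\tau|^a$.

The set $\Lambda=\{l^\flat:1\le l\le N/2\}$ has $O(\log N)$ elements. For $l\in\Lambda$, put
$$b_l=\sum_{j\le N/2,\ j^\flat=l}\gamma_j,\qquad\omega_l=\frac{2\pi}m\Big(1-\frac lN\Big),\qquad\alpha_l=\frac{\omega_l}2+\frac{\pi l}N .$$
For $k\in\mathbb Z$, define
$$\Psi(k)=\operatorname{Re}\sum_{l\in\Lambda}b_le^{\mathrm i\alpha_l}\big(1-e^{-2\pi\mathrm ilk/N}\big),\qquad d(k)=\operatorname{dist}(2\pi k/N,2\pi\mathbb Z).$$
We have $|\alpha_l-\pi/m|\le\pi l/N$. By (15), this change of phase and the truncation at $N/2$ each cost $O(N^{-a})$ in (16). Together with another application of (15), this gives
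$$\Psi(k)\ge c_0d(k)^a-O(N^{-a}),\qquad|\Psi(j)-\Psi(k)|\le C_0d(j-k)^a \tag{17}$$
for a constant $C_0$.

**Iterates.** Regard $\mathbb C^\Lambda$ as a real Euclidean space. With $\rho_l=\sin(\pi l/N)/\sin(\omega_l/2)>0$, define for $t\in\mathbb Z$
$$Z_t=\big(\sqrt{b_l\rho_l}\,e^{\mathrm i\omega_lt}\big)_{l\in\Lambda},\qquad G_t=\big(\sqrt{b_l/\rho_l}\,e^{\mathrm i(\omega_lt-\alpha_l)}\big)_{l\in\Lambda}.$$
Both sequences have period $mN$, and direct calculation gives
$$G_t-G_{t-m}=Z_{t-1}-Z_t,\qquad\langle G_t,Z_{t+mk}\rangle=\langle G_0,Z_0\rangle-\Psi(k). \tag{18}$$
Since $\rho_l=O(l/N)$, (15) gives $\|Z_t\|^2=O(N^{-a})$.

Fix $\theta\in(0,\frac12]$ with $\theta C_0\le c_0/2$. Then fix $\kappa>0$ with $\frac m2\kappa^2x^2\le\theta c_0x^a$ for $x\in[0,\pi]$, and let $u_k=\kappa\sin(2\pi k/N)$. For $1\le k\le N$ and $t=(k-1)m+i$, define points of $\mathbb C^\Lambda\times\mathbb R$ by
$$z_i^k=\big(Z_t,\ -iu_k-(m-i)u_{k-1}\big),\qquad g_i^k=\big(G_t-G_{i-m}-\mathbf 1_{\{i=1\}}Z_0,\ u_k\big).$$
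By (18), they satisfy (2) with $g_i^0=0$ and $z_0^1=0$. Periodicity gives (c), and $\|z_m^{N/4}\|\ge m\kappa$.

**Functions.** Put $F_k=(1-\theta)\Psi(k)-\frac m2u_k^2$. The last coordinate of $z_i^k$ is $-mu_k+O(1/N)$, so (18) yields
$$F_j-F_k-\langle g_i^k,z_i^j-z_i^k\rangle=\Psi(j-k)-\theta\big(\Psi(j)-\Psi(k)\big)-\tfrac m2(u_j-u_k)^2+O(N^{-a}),$$
$$\langle g_i^k,z_i^k\rangle-F_k=\theta\Psi(k)-\tfrac m2u_k^2+O(N^{-a}).$$
We have $|u_j-u_k|\le\kappa d(j-k)$ and $u_0=0$. By (17) and the choice of $\theta$ and $\kappa$, both displayed expressions, and also $F_k$, are at least $-\delta$ for some positive $\delta=O(N^{-a})$. Define
$$f_i(x)=\max\Big\{0,\ \max_{1\le k\le N}\big[F_k+\langle g_i^k,x-z_i^k\rangle-\delta\big]\Big\}.$$
Then $f_i\ge0=f_i(0)$, so $p=0$ and (b) holds. Moreover $f_i(z_i^k)\le\max\{0,F_k\}\le F_k+\delta$. Hence the $k$th affine piece is a minorant of $f_i$ with slope $g_i^k$ and error at most $2\delta$ at $z_i^k$. This proves (a), and by Remark (i) the points form a run of Algorithm I. □

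The lower bounds are collected in the final theorem.

**Theorem 4.**

(1) *$\Gamma(2,n)\ge n/24$ for $n\ge2$. Hence $\Gamma(2,n)$ is of exact order $n$.*

(2) *For each $m\ge3$ there is $c_m>0$ with $\Gamma(m,n)\ge e^{c_mn}$ for all sufficiently large $n$.*

(3) *Let $m=2$, and let $\varepsilon_k$ be nonincreasing. Then every run on every problem (1) in $\ell^2$ converges in norm to $p$ if and only if $\varepsilon_k\log k\to0$.*

(4) *Let $m\ge3$, and suppose that $\inf_kk^a\varepsilon_k>0$ for some $a<1-2/m$. Then some run on some problem (1) in $\ell^2$ does not converge in norm to $p$.*

*Proof.* Adding coordinates on which the functions do not depend shows that $\Gamma(m,n)$ is nondecreasing in $n$. So (1) follows from Lemma 8 with $J=\lfloor n/2\rfloor$ and from Theorem 2.

For (2), note that sweep $k+1$ does not use $g_1^k$. By Lemma 9(c), the $N$ sweeps of that lemma can therefore be repeated indefinitely. Fix an admissible $a$. Then $\Gamma(m,n)\ge(c/C)N^a$ whenever $4\mid N$ and $C\log N\le n$, and we take the largest such $N$.

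For (3) and (4) we use a Hilbert direct sum of finite-dimensional examples. Each $f_i$ is the sum of its components, so it is closed, convex, nonnegative and zero at the origin. The subproblems separate. We commit errors in only one summand at a time and solve the others exactly.

In (3), sufficiency is Theorem 3. If $\varepsilon_k\log k\not\to0$, choose integers $T_r\ge4$ with $T_{r+1}>2T_r$ and $\inf_r\varepsilon_{T_r}\log T_r>0$. Let $J_r=\lfloor\log_2T_r\rfloor-1$. In summand $r$, perform the first $2^{J_r}$ sweeps of Lemma 8 with tolerance $\varepsilon_{T_r}$, timed to end at sweep $T_r$. These time intervals are disjoint, and monotonicity of $\varepsilon_k$ makes the run admissible. Then $E_{T_r}\ge J_r\varepsilon_{T_r}/8$ stays away from zero.

In (4) we may assume $a>0$. For $r\ge2$, run the example of Lemma 9 with $N=2^r$ in summand $r$ during sweeps $2^r+1,\dots,2^{r+1}$. Replacing each $f_i$ by $\lambda^2f_i(\cdot/\lambda)$, and multiplying all $z_i^k$ and $g_i^k$ by $\lambda$, multiplies both the tolerances and $E_k$ by $\lambda^2$. One fixed small $\lambda>0$ therefore makes the whole run admissible, and $\limsup E_k\ge\lambda^2c>0$. □

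Two points remain undecided for $m\ge3$: the exact growth of $\Gamma(m,n)$, and convergence in Hilbert space for borderline tolerances such as $\varepsilon_k=k^{-(1-2/m)}$.
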